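# On Exact Budget Balance in Assignment of Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ risk neutral agents with unit demand must share $p\ge2$ heterogeneous objects. The best Groves redistribution mechanism always assigns the objects efficiently, but in the worst case it fails to return a fraction $1-e^*$ of the Clarke payments. We ask the opposite question: if no money may leave the group, how often must a strategyproof randomized mechanism assign the objects inefficiently? Our main result is that, for fixed $p$ and $n\to\infty$, the least worst case probability is $(1+o(1))(1-e^*)$, or $(1+o(1))\binom{n-1}{p}/2^{n-1}$. The best earlier guarantee we know of is $p/n$. The mechanism attaining this bound is individually rational, and it may withhold objects. For every $n>2p$ we also give a simpler mechanism that always assigns all the objects. It is within a factor $O(\sqrt n)$ of optimal when $p\le n/5$. Both mechanisms use order statistics for vector bids, which we obtain from a Pólya urn.

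## 1 Introduction

Suppose that $p$ different resources belong jointly to $n$ agents, each of whom can use only one. The Clarke mechanism assigns them efficiently, but it collects money that cannot all be returned without damaging incentives [3]. Gujar and Narahari [4] asked how much of it can be returned. They observed that vector bids have no canonical order, and proved that rebates linear in the ranked bids return nothing in the worst case. With non-linear rebates, the fraction that can be guaranteed is the same as for identical objects [7], namely

$$e^*=1-\binom{n-1}{p}\Big/\sum_{k=p}^{n-1}\binom{n-1}{k}.$$

The rest must be destroyed or given to an outsider. Heirs dividing an estate, or departments sharing equipment, may be unable to commit to this. We therefore look for randomized mechanisms with the following properties.

1. Dominant strategy incentive compatibility (DSIC): truthful bidding maximizes an agent's expected utility, whatever the others bid.
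2. Budget balance (BB): the payments sum to zero at every bid profile.
3. Individual rationality (IR): a truthful agent has non-negative utility.

Such a mechanism is sometimes inefficient. Its *error* is the supremum, over bid profiles, of the probability that its assignment is not efficient. Its *loss* is the supremum of the expected fraction of the optimal welfare that it forgoes. The loss is at most the error. Our aim is to make the error as small as possible.

### 1.1 Relevant Work

Moulin [17] and Guo and Conitzer [9] found the worst case optimal rebates for identical objects. Gujar and Narahari [5] proposed an extension to heterogeneous objects, called HETERO, and Guo [7] proved it optimal. None of these mechanisms is budget balanced.

The classical way to balance the budget is to exclude a random agent and give him the Clarke payments of the others [2,3]. Nath and Sandholm [19] study such mechanisms in general domains. In our setting random exclusion has error $p/n$ and loss $1/n$, and we know of no better published guarantee for heterogeneous objects.

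More is known when a bid is a single number. Guo and Conitzer [8] showed that inefficient allocation can improve redistribution. Long, Mishra and Sharma [15] gave a budget balanced mechanism for one object with exponentially small error, and Long [14] treated several identical objects. These are *ranking mechanisms*: an agent's chance of winning depends on the rank of his bid. Mishra and Sharma [16] balance the budget for one object by withholding it with a probability determined by the losing bids.

We use both of these ideas, but neither applies directly. With heterogeneous objects the bids have no natural rank, and the money left over depends on the winning bids as well as the losing ones. We also scale down a VCG outcome to obtain a feasible lottery, as Lavi and Swamy [11] do. Ezra, Schoepflin and Shaulker [1] apply that device to markets with copied objects, in order to approximate consumer surplus.

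### 1.2 Contributions and Outline

Write

$$L=\binom{n-1}{p}\Big/2^{n-1}.$$

For fixed $p$ we have $L=(1+o(1))(1-e^*)$. Our results are as follows.

- Every DSIC and BB mechanism has error at least $(1-o(1))L$ when $p=o(n)$. Its loss is $\Omega(L)$ when $p\le n/5$. These bounds do not assume IR.
- For every $n>2p$, we design a DSIC, BB and IR mechanism, URN, that always assigns all the objects and has error $O(\sqrt n\,L)$.
- For fixed $p\ge2$, we design a DSIC, BB and IR mechanism, TICKET, that may withhold objects and has error $(1+o(1))L$. Thus for fixed $p$ the optimal error is $(1+o(1))L$ and the optimal loss is $\Theta(L)$.

Section 2 gives the notation and the standard facts we need. Section 3 proves the lower bounds. Sections 4 and 5 construct URN and TICKET, and Section 6 concludes. Appendix A deals with realized payments and with ties.

## 2 Preliminaries and Notation

**Table 1.** Notation

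| Symbol | Meaning |
|---|---|
| $N$ | The agents $\{1,\dots,n\}$, where $n>p\ge2$ |
| $S-i$, $S+i$ | The set $S$ with agent $i$ removed or added |
| $o$, $\mathbf e_o$ | An object, and the corresponding unit vector |
| $b_i=(b_{io})_o\in\mathbb R_{\ge0}^p$ | Bid of agent $i$ |
| $x_{io}(b)$ | Probability that $i$ receives $o$ |
| $\tau_i(b)$ | Expected payment of $i$ |
| $z$ | A supply vector, with $z_o$ copies of $o$; its *size* is $\sum_o z_o$ |
| $\mathbf 1$ | The true supply $(1,\dots,1)$ |
| $W(S,z)$ | Largest value of an assignment of the supply $z$ to the agents in $S$ |
| $q_o(S,z)$ | $W(S,z+\mathbf e_o)-W(S,z)$ |
| $t(S,z)$ | Total Clarke payment in the market $(S,z)$ |

A *scheme* is a pair $(x,\tau)$ of measurable functions with $x\ge0$, subject to no supply constraint. We define DSIC and IR for schemes using the utility $b_i\cdot x_i-\tau_i$. Both properties are preserved by non-negative linear combinations. They are also preserved by paying agent $i$ a *rebate*, that is, a non-negative amount that depends only on $b_{-i}$.

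A scheme is a *mechanism* if every row and column sum of $x(b)$ is at most one. By the Birkhoff–von Neumann theorem, $x(b)$ is then realized by a lottery over assignments. If all column sums equal one, the lottery always assigns all the objects. It suffices to verify BB and IR in expectation, since Appendix A.1 then makes them hold for every outcome of the lottery.

Averaging a mechanism over all renamings of the agents makes it anonymous. This preserves DSIC, BB and IR and does not increase the error.

### 2.1 Markets with Copies of the Objects

An agent's *best options* at a price vector are the choices, among the $p$ objects and nothing, that maximize his value minus the price. We use three standard facts about assignment markets [6,12,21].

- **(F1)** $q_o(S,z)$ is non-negative and non-increasing in every coordinate of $z$.
- **(F2)** In the Clarke mechanism for $(S,z)$, an agent who receives a copy of $o$ pays $q_o(S,z)$.
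- **(F3)** If $z\ge\mathbf 1$, every efficient assignment gives each agent a best option at the prices $W(S,z)-W(S,z-\mathbf e_o)$.

When the size of $z$ is at most $|S|$, we always choose an efficient assignment that uses every copy. The definition of the Clarke payment and (F2) then give

$$\sum_{i\in S}W(S-i,z)=(|S|-1)W(S,z)+t(S,z),\qquad t(S,z)=\sum_o z_o\,q_o(S,z).\tag{1}$$

## 3 Impossibility of Smaller Error

For the lower bounds it is enough to consider profiles in which agent $i$ bids the same number $v_i$ for every object. In this section, $x_i(v)$ is his probability of receiving some object.

By DSIC and Myerson's lemma [18], $x_i$ is non-decreasing in $v_i$, and

$$\tau_i(v)=\int_0^{v_i}\big(x_i(v)-x_i(s,v_{-i})\big)\,ds-h_i(v_{-i})$$

for some function $h_i$. Let $R(v)$ be the sum of these $n$ non-negative integrals. BB says that $R(v)=\sum_i h_i(v_{-i})$.

Let $v_S$ be $v$ with the bids outside $S$ replaced by zero. Since $h_i$ has the same value at $v_S$ and $v_{S+i}$, we get Walker's alternating identity [22]:

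$$\sum_{S\subseteq N}(-1)^{|S|}R(v_S)=0.\tag{2}$$

We will compare this with

$$\sum_{m>p}(-1)^{m-p-1}\binom nm=\binom{n-1}{p}.\tag{3}$$

**Theorem 1.** *The error $\varepsilon$ of every DSIC and BB mechanism satisfies*

$$\varepsilon\ \ge\ \binom{n-1}{p}\Bigg/\Bigg(\sum_{m\le p}\binom nm+\sum_{\substack{m>p\\ m-p\text{ odd}}}\frac{m}{m-p}\binom nm\Bigg).$$

*In particular, $\varepsilon\ge L/(2p+2)$ always, and $\varepsilon\ge(1-o(1))L$ if $p=o(n)$.*

**Proof:** We may assume that the mechanism is anonymous. Fix $\gamma>0$. For a set $Y\subset(1,1+\gamma)$ with fewer than $n$ elements, let $f(Y)$ be the winning probability of an agent who bids $1$ when the other bids are the elements of $Y$ and zeros.

Color each $Y$ by the interval of length $\gamma$ that contains $f(Y)$, and apply the infinite Ramsey theorem once for each size of $Y$. This gives distinct $v_1,\dots,v_n\in(1,1+\gamma)$ such that $f$ varies by at most $\gamma$ over their subsets of any one size. Consider a set $S$ of $m$ agents.

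<u>Observation 1:</u> If $m\le p$, then $0\le R(v_S)\le p\varepsilon(1+\gamma)$. Indeed, an agent of $S$ wins with probability at least $1-\varepsilon$ at every positive bid.

<u>Observation 2:</u> If $m>p$, then

$$p\Big(1-\frac{m\varepsilon}{m-p}-\gamma\Big)\le R(v_S)\le p(1+\gamma).$$

The upper bound holds because $R$ is at most the expected welfare. For the lower bound, put $f_i=f(\{v_j:j\in S-i\})$. By monotonicity, $f_i\le x_i(v_S)$. The $m-p$ lowest bidders of $S$ have total winning probability at most $p\varepsilon$. So one of them has $f_i\le p\varepsilon/(m-p)$, and hence every $i\in S$ has $f_i\le p\varepsilon/(m-p)+\gamma$. Each of the $p$ highest bidders contributes at least $1-\varepsilon-f_i$ to $R(v_S)$, from the part of his integral over $[0,1]$.

By (2), the sum of $R(v_S)$ over sets with $m-p$ odd equals the sum over sets with $m-p$ even. Insert the lower bounds in the first sum and the upper bounds in the second. Letting $\gamma\to0$ and using (3) gives the stated inequality.

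The ratio $m/(m-p)$ is at most $p+1$, so the denominator is at most $(p+1)2^n$. If $p=o(n)$, the ratio is $1+o(1)$ for $m\ge n/4$, and the terms with $m<n/4$ total $o(2^n)$. The denominator is then $(1+o(1))2^{n-1}$. ∎

This proof uses nearly equal bids, where a wrong assignment costs little welfare. A different argument shows that the loss has the same order.

**Theorem 2.** *For all sufficiently large $n$ and all $p\le n/5$, every DSIC and BB mechanism has loss at least $L/42$.*

**Proof:** Let $\delta$ be the larger of the loss and $4^{-n}$. Let $x^*$ give the objects to the $p$ highest bidders, let $t$ be the total Clarke payment, and let $\theta_i$ be the $p$-th highest bid other than $v_i$.

On $[0,2]^n$, the lost welfare $\Delta=\sum_i v_i(x_i^*-x_i)$ is at most $2p\delta$. For any $\theta$ between the $p$-th and $(p+1)$-th highest bids,

$$\Delta=\sum_i|v_i-\theta|\,|x_i-x_i^*|+\theta\Big(p-\sum_ix_i\Big).$$

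It follows that on $[0,2]^n$,

$$|v_i-\theta_i|\,|x_i-x_i^*|\le2p\delta,\qquad \sum_i x_i\,(\theta_i-v_i)_+\le2p\delta.\tag{4}$$

Draw the $v_i$ independently and uniformly from $[1,2]$, and draw $S$ uniformly from the subsets of $N$. Exchanging the order of integration gives, at the profile $v_S$,

$$\mathbb E[R-t\mid S]=\mathbb E\Big[\sum_{i\in S}2(v_i-1)(x_i-x_i^*)-\sum_{i\in S}J_i\ \Big|\ S\Big],$$

where $J_i$ is the integral of $x_i-x_i^*$ as the bid of $i$ runs over $[0,1]$.

We have $0\le\sum_{i\in S}(v_i-1)(x_i^*-x_i)\le\Delta$, because $x^*$ maximizes both $\sum_{i\in S}(v_i-1)x_i$ and $\sum_{i\in S}x_i$. So the first sum has absolute value at most $4p\delta$.

If $\theta_i\ge3/2$, monotonicity gives $0\le J_i\le8\int_1^2x_i\,(\theta_i-v_i)_+\,dv_i$. By (4), these terms have expected total at most $16p\delta$.

If $\theta_i<3/2$, then (4) and $\delta\ge4^{-n}$ give

$$|J_i|\le\int_0^1\min\{1,\,2p\delta/|s-\theta_i|\}\,ds=O(pn\delta).$$

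Each other bid is at least $3/2$ with probability $1/4$, and $p\le n/5$. So this case has probability $e^{-\Omega(n)}$, and these terms have expected total $o(p\delta)$.

By (2), therefore, $|\mathbb E[(-1)^{|S|}t(v_S)]|\le(20+o(1))p\delta$. On the other hand,

$$t(v_S)=p\int_0^\infty\mathbb 1[\text{more than $p$ agents of $S$ bid above $u$}]\,du.$$

The alternating sum of the integrand over $S$ vanishes unless $u<\min_iv_i$, and in that case it is given by (3). Hence $|\mathbb E[(-1)^{|S|}t(v_S)]|\ge pL/2$. For large $n$ this gives $\delta\ge L/42>4^{-n}$, so $\delta$ is the loss. ∎

## 4 A Budget Balanced Mechanism Based on a Pólya Urn

For identical objects, a ranking mechanism occasionally holds a lottery among the $k$ highest bidders. It is tempting to do the same with the ranking of agents in [4, Appendix A], drawing $p$ of the top $k$ agents and assigning the objects efficiently among them. This rule cannot be made DSIC.

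To see this, take $p=2$, $k=3$, $b_1=(0,10)$, $b_2=(5,0)$ and $b_3=(1,0)$. A fourth agent with bid $(2,0)$ ranks third and receives each object with probability $1/3$. With bid $(0,4)$ he ranks fourth and receives nothing. The lottery is worth $2/3$ to the first type and $4/3$ to the second, so no price separates them in this way.

We will instead obtain order statistics by enlarging the supply.

### 4.1 Order Statistics for Heterogeneous Objects

Put one copy of each object in an urn. Repeatedly draw a copy at random and return it together with a duplicate. Let $Z_k$ be the supply in the urn when it holds $k$ copies. Thus $Z_p=\mathbf 1$, and $Z_{k+1}=Z_k+\mathbf e_o$ with probability $Z_{k,o}/k$.

As is well known, $Z_{k,o}/k$ is a martingale with mean $1/p$, and $Z_k$ is uniform on the $\binom{k-1}{p-1}$ vectors $z\ge\mathbf 1$ of size $k$. For $p\le k<|S|$, define

$$y_{k+1}(S)=\mathbb E\,W(S,Z_{k+1})-\mathbb E\,W(S,Z_k).$$

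By (1),

$$y_{k+1}(S)=\sum_o\mathbb E\Big[\frac{Z_{k,o}}k\,q_o(S,Z_k)\Big]=\frac1k\,\mathbb E\,t(S,Z_k).\tag{5}$$

Put $y_{|S|+1}(S)=0$, and define the *gaps* $g_m(S)=y_m(S)-y_{m+1}(S)$ for $p<m\le|S|$. We omit $S$ when $S=N$.

For identical objects, $y_m$ is the $m$-th highest bid. For arbitrary objects, the Clarke surplus is still $p\,y_{p+1}$. The next two lemmas show that the $y_m$ also have the other properties of order statistics that we need. Up to scaling, they are the quantities underlying HETERO [5], whose monotonicity is due to Guo [7]. What the urn adds is (5), which exhibits each of them as the revenue of a truthful auction.

**Lemma 1.** *For every non-decreasing function $\varphi$, the quantity $\mathbb E[(Z_{k,o}/k)\,\varphi(q_o(S,Z_k))]$ is non-increasing in $k$. In particular, all gaps are non-negative.*

**Proof:** By (F1) and then the martingale property,

$$\mathbb E\Big[\frac{Z_{k+1,o}}{k+1}\varphi(q_o(S,Z_{k+1}))\Big]\le\mathbb E\Big[\frac{Z_{k+1,o}}{k+1}\varphi(q_o(S,Z_k))\Big]=\mathbb E\Big[\frac{Z_{k,o}}{k}\varphi(q_o(S,Z_k))\Big].$$

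The claim about gaps follows from (5) and $q_o\ge0$. ∎

**Lemma 2.** *Let $c_p,\dots,c_n\ge0$ with $c_p=c_n=0$. Then*

$$r_i=p\sum_{m=p+1}^{n-1}\frac{c_m}{(n-m)\binom nm}\,g_m(N-i)\tag{6}$$

*is a rebate, and*

$$\sum_ir_i=p\sum_{m=p+1}^n\frac{c_{m-1}+c_m}{\binom nm}\,g_m.$$

**Proof:** Clearly $r_i$ does not depend on $b_i$, and it is non-negative by Lemma 1. By (1) and (5), for $p\le k<n$,

$$\sum_i\mathbb E\,W(N-i,Z_k)=(n-1)\,\mathbb E\,W(N,Z_k)+k\,y_{k+1}.$$

Subtract the case $k=m-1$ from the case $k=m$. For $p<m<n$, this gives

$$\sum_iy_m(N-i)=(n-m)y_m+m\,y_{m+1}.$$

The same equation holds for $m=n$, where both sides are zero. Taking differences again,

$$\sum_ig_m(N-i)=(n-m)g_m+(m+1)g_{m+1}.$$

Substitute this in (6) and use $(n-m)\binom nm=(m+1)\binom n{m+1}$. ∎

### 4.2 The Proposed Mechanism

Let $n>2p$. Let $k$ be whichever of $\lfloor(n-1)/2\rfloor$ and $\lfloor(n+1)/2\rfloor$ makes $k-p$ odd. Then $p<k\le n-p$. Put

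$$\varepsilon=\frac{\binom{n-1}{p}}{\binom{n-1}{p}+\binom{n-1}{k}}.\tag{7}$$

<u>Step 1: A lottery.</u> Average the allocation and payments of the Clarke mechanism for $(N,Z_k)$ over $Z_k$, and multiply both by $p/k$. This scheme is DSIC and IR. Its row sums are at most $p/k$, and its column sums are $(p/k)\,\mathbb E Z_{k,o}=1$. It is therefore a mechanism for the true supply, and it assigns all the objects. By (5), its revenue is $p\,y_{k+1}$.

<u>Step 2: Mixing.</u> URN uses this lottery with probability $\varepsilon$, and the ordinary Clarke mechanism otherwise. Its revenue is

$$p\big((1-\varepsilon)y_{p+1}+\varepsilon y_{k+1}\big)=p(1-\varepsilon)\sum_{m=p+1}^kg_m+p\sum_{m=k+1}^ng_m.\tag{8}$$

<u>Step 3: Rebates.</u> URN pays the rebates (6), with

$$c_m=\begin{cases}(1-\varepsilon)\Big(\binom{n-1}{m}-(-1)^{m-p}\binom{n-1}{p}\Big),&p\le m\le k,\\[4pt] \binom{n-1}{m},&k\le m\le n.\end{cases}$$

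The two expressions agree at $m=k$ by (7). We have $c_p=c_n=0$. All $c_m$ are non-negative, since $\binom{n-1}{m}\ge\binom{n-1}{p}$ for $p\le m\le k-1$. By Pascal's rule, $(c_{m-1}+c_m)/\binom nm$ is $1-\varepsilon$ for $m\le k$ and $1$ for $m>k$. So by Lemma 2 the rebates add up to (8).

Since $\binom{n-1}{k}=\Omega(2^n/\sqrt n)$, these steps prove the following theorem.

**Theorem 3.** *For every $n>2p$, URN is DSIC, BB and IR, and always assigns all the objects. Its error is at most the quantity (7), which is $O(\sqrt n\,L)$ with an absolute constant.*

For $n=30$ and $p=3$, the error is below $5\times10^{-5}$, whereas random exclusion has error $0.1$. By Theorem 1, the error of URN is optimal up to a factor polynomial in $n$ throughout the range $n>2p$. By Theorem 2, the factor is $O(\sqrt n)$ when $p\le n/5$.

## 5 A Non-linear Mechanism with Asymptotically Optimal Error

In this section $p\ge2$ is fixed, $n$ is large, and implied constants may depend on $p$. Put

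$$w=\sqrt{n\ln n},\qquad K=\{m:\ |m-n/2|\le w,\ m-p\text{ even}\},\qquad D=p\sum_{m\in K}g_m.$$

URN loses a factor $\sqrt n$ because its lottery raises only one order statistic. We will construct a scheme that raises exactly $D$ while using about one unit of each object.

The difficulty is that $D$ is an alternating sum of $\Theta(w)$ order statistics, and raising its terms separately would use too much supply. We will charge almost all the terms that concern one object to two agents, for whom they telescope. To keep this truthful, we first split $D$ into terms whose dependence on each bid is explicit.

Call a profile *generic* if its entries are positive and satisfy no non-trivial homogeneous linear equation with coefficients in $\{0,\pm1,\pm2\}$. We work with generic profiles, and Appendix A.2 extends the construction to the rest.

### 5.1 Ranking of Teams

A *team* is a set $B$ of $p$ agents. Its prices are

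$$\pi_B(o)=W(B,\mathbf 1)-W(B,\mathbf 1-\mathbf e_o).$$

They depend only on the bids of its members. By genericity, an agent outside $B$ has a unique best option at these prices. If that option is the object $o$, we say that he *blocks* $B$ and *demands* $o$.

The *rank* of $B$ in a set $S\supseteq B$ is $p$ plus the number of agents of $S\setminus B$ who block it. For identical objects, this would be the rank of its lowest member.

The next lemma is a market version of the lattice point bijections of Postnikov [20] and of Loho and Smith [13]. Counting teams by their blockers also parallels the counting of bases by their violators in [10].

**Lemma 3.** *For a team $B\subseteq S$, let $z_o(B)$ be one plus the number of agents of $S\setminus B$ who demand $o$. Then $B\mapsto z(B)$ is a bijection onto the vectors $z\ge\mathbf 1$ of size at most $|S|$, and*

$$\pi_B(o)=W(S,z(B))-W(S,z(B)-\mathbf e_o).\tag{9}$$

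*In particular, for $p\le k\le|S|$, there are $\binom{k-1}{p-1}$ teams of rank $k$ and $\binom kp$ teams of rank at most $k$.*

**Proof:** Let $u_i$ be the utility of agent $i$'s best option at $\pi_B$. For every supply $z$,

$$W(S,z)\le\sum_{i\in S}u_i+z\cdot\pi_B.$$

Any assignment attaining this bound gives every agent a best option.

Assign one copy of each object efficiently within $B$, and give each blocker his demand. By (F3), this attains the bound for $z(B)$. Now leave the blockers alone and assign the objects other than $o$ efficiently within $B$. The value falls by $\pi_B(o)$, so this attains the bound for $z(B)-\mathbf e_o$. This proves (9).

The member who holds $o$ in the first assignment does not hold it in the second. So every member of $B$ has at least two best options at $\pi_B$, while every outsider has exactly one. Thus $z(B)$ determines $\pi_B$, which determines $B$. The map is therefore injective, and both its domain and its target have $\binom{|S|}{p}$ elements. Finally, the rank of $B$ is the size of $z(B)$. ∎

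A *pair* $(B,j)$ consists of a team $B$ and an agent $j\notin B$. Its rank $\rho(B,j)$ is the rank of $B$ in $N-j$. Its price $P(B,j)$ is $\pi_B(o)$ if $j$ demands $o$, and zero if $j$ does not block $B$.

For $m\in K$, put $a(m-1)=1/\binom{m-1}{p}$ and $a(m)=-1/\binom mp$. Put $a=0$ elsewhere. Then $\alpha:=\max|a|=O(n^{-p})$.

**Lemma 4.** *We have $D=\sum_{(B,j)}a(\rho(B,j))\,P(B,j)$. Moreover, for every object $o$ and every $\lambda>0$,*

$$0\le\sum_{(B,j):\ j\text{ demands }o}a(\rho(B,j))\,\min\{1,\,P(B,j)/\lambda\}\le1.\tag{10}$$

**Proof:** Let $z\ge\mathbf 1$ have size $k<n$. For an agent $j$, let $B$ be the team that corresponds to $z$ when Lemma 3 is applied to $S=N-j$. By (9), $j$ receives $o$ in the Clarke mechanism for $(N,z)$ exactly when he demands $o$ at $\pi_B$. He then pays $\pi_B(o)$, which equals $q_o(N,z)$ by (F2).

Exactly $z_o$ agents receive $o$. Summing over $z$, for any function $\varphi$ we get

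$$\frac1{\binom kp}\sum_{\substack{(B,j):\ \rho(B,j)=k\\ j\text{ demands }o}}\varphi(P(B,j))=p\,\mathbb E\Big[\frac{Z_{k,o}}k\,\varphi(q_o(N,Z_k))\Big].$$

With $\varphi(s)=s$, the right side sums over $o$ to $p\,y_{k+1}$. This gives the formula for $D$.

With $\varphi(s)=\min\{1,s/\lambda\}$, the right side lies in $[0,1]$, and it is non-increasing in $k$ by Lemma 1. The sum in (10) consists of some of the successive decrements of this sequence. ∎

### 5.2 TICKET Mechanism

A *ticket* for agent $i$ has a size $\sigma\ge0$ and prices for some of the objects, all determined by $b_{-i}$. If his best option at these prices is an object $o$, he receives $\sigma$ units of $o$ and pays $\sigma$ times its price. A ticket is a DSIC and IR scheme.

Set aside agents $1,\dots,p+2$ as *reserves*. Divide the others uniformly at random, independently of the bids, into $p$ groups $G_1,\dots,G_p$ whose sizes differ by at most one. Group $G_o$ is responsible for object $o$, and we order its members by their bids for $o$ alone. We describe the tickets for a fixed division, and average over divisions afterwards.

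Let $\mu_o(j)$ be the third highest bid in $G_o-j$. Call a pair $(B,j)$ *regular* if, for every object $o$,

- the two highest bidders of $G_o-j$ are outside $B$, and
- $\pi_B(o)<\mu_o(j)$.

Regularity does not depend on $b_j$, or on the bid of any reserve outside $B$.

Let $M$ be the maximum, over $o$, of the number of agents in $N$ whose bid for $o$ is at least the fourth highest bid in $G_o$.

**Lemma 5.** *For each $j$, there are $O(Mwn^{p-2})$ irregular pairs $(B,j)$ with $|\rho(B,j)-n/2|\le w+2$.*

**Proof:** Fix $o$. We count the failures of each condition.

In any set $S$, at most $Mn^{p-2}$ teams of a given rank have $\pi_B(o)\ge\mu_o(j)$. Indeed, each of the $z_o(B)$ holders of $o$ in the proof of Lemma 3 bids at least $\pi_B(o)$ for it, so $z_o(B)\le M$. At most $Mn^{p-2}$ supply vectors of a given size have this property. Taking $S=N-j$ and summing over $O(w)$ ranks accounts for the second condition.

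Now let $i$ be one of the two highest bidders of $G_o-j$, and let $S=N-j$. For $p\le k\le n-2$, let $\nu_k$ be the number of teams of rank $k$ in $S-i$ that $i$ does not block. These teams have $\pi_B(o)\ge b_{io}>\mu_o(j)$, so $\nu_k\le Mn^{p-2}$.

Of the $\binom kp$ teams of rank at most $k$ in $S$, exactly $\binom{k-1}{p}+\nu_k$ omit $i$. So $\binom{k-1}{p-1}-\nu_k$ of them contain $i$. The number that contain $i$ and have rank in $(k',k'']$ is therefore at most

$$\binom{k''-1}{p-1}-\binom{k'-1}{p-1}+\nu_{k'}\le(k''-k'+M)\,n^{p-2}.$$

This accounts for the first condition. ∎

<u>Step 1: Irregular pairs.</u> Agent $j$ himself will pay for each irregular pair $(B,j)$. The coefficient $a$ may be negative, so we enlarge his ticket and pass the excess payment to a reserve.

Let $s$ be the first reserve outside $B+j$. Put $h=\alpha$ if the rank of $B$ in $N-j-s$ lies in $[n/2-w-2,\ n/2+w]$, and $h=0$ otherwise. Removing $s$ lowers the rank by at most one, so $h\ge|a(\rho(B,j))|$.

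Offer $j$ a ticket with prices $\pi_B$ and size $a(\rho(B,j))+h$. Pay $s$ the amount $h\,P(B,j)$. This is a rebate, because regularity, $h$ and $P(B,j)$ are all independent of $b_s$.

The net revenue is exactly $a(\rho(B,j))P(B,j)$. Each ticket has size at most $2\alpha$, so by Lemma 5 the total size of these tickets, over all pairs, is $O(Mw/n)$.

<u>Step 2: Regular pairs.</u> Let $T_o$ consist of the two highest bidders of $G_o$, and let $\lambda_o$ be the third highest bid in $G_o$. For $i\in T_o$, put

$$d_i=\sum_{\substack{(B,j)\text{ regular},\ j\ne i\\ j\text{ demands }o}}\frac{a(\rho(B,j))\,P(B,j)}{|T_o-j|}.$$

The amounts $d_i$, summed over all $o$ and all $i\in T_o$, equal the contribution of the regular pairs to $D$.

We claim that $d_i$ does not change with $b_i$ as long as $i$ stays in $T_o$. The set $T_o$ is then fixed. For $j\ne i$, agent $i$ is one of the two highest bidders of $G_o-j$, and both the other one and $\mu_o(j)$ are determined by $b_{-i}$. Hence every pair $(B,j)$ with $i\in B$ is irregular.

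If $i\notin B$, then $b_i$ affects neither $\pi_B$ nor the demand of $j$. It does not affect regularity either, since $i$ belongs to no other group. Finally, if the pair is regular, then $b_{io}>\mu_o(j)>\pi_B(o)$. So $i$ blocks $B$ whatever else he bids, and the rank is fixed too. This proves the claim, and we may regard $d_i$ as a function of $b_{-i}$.

Next we bound $d_i$. Let $\sigma_o\in[0,1]$ be the sum (10) with $\lambda=\lambda_o$. Every pair counted in $d_i$ has $P(B,j)<\mu_o(j)\le\lambda_o$. Thus $d_i/\lambda_o$ and $\sigma_o/2$ differ only through irregular pairs and pairs with $j\in T_o$, and each such pair contributes at most $\alpha$ to the difference.

Among pairs with $a\neq0$, there are $O(Mwn^{p-1})$ of the first kind by Lemma 5, and $O(wn^{p-1})$ of the second kind by Lemma 3. So, for a constant $C$ depending only on $p$,

$$\Big|\frac{d_i}{\lambda_o}-\frac{\sigma_o}2\Big|\le\frac{CMw}{n}.\tag{11}$$

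<u>Step 3: Charging the amounts $d_i$.</u> Again a small correction makes the ticket sizes non-negative. For a non-reserve agent $i$, let $M_i$ be two plus the maximum, over objects $o'$, of the number of agents in $N\setminus\{1,i\}$ whose bid for $o'$ is at least the fourth highest bid in $G_{o'}-i$. Then $M_i\ge M$, and $M_i$ depends on neither $b_i$ nor $b_1$. Put $\kappa_i=CM_iw/n$.

Offer each $i\in G_o$ a ticket for the object $o$ alone. Its price $\lambda$ is the second highest bid in $G_o-i$, and its size is

$$d_i(b_{-i})/\lambda+\kappa_i.$$

He buys exactly when $i\in T_o$, and then $\lambda=\lambda_o$. Applying (11) at any generic bid with which he buys, we see that the size lies in $[0,\ \frac12+2\kappa_i]$.

When he buys, he pays $d_i+\kappa_i\lambda_o$, and we pass $\kappa_i\lambda_o$ to agent $1$. This is a rebate, since it does not depend on $b_1$. The net revenue is $d_i$.

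<u>Step 4: Supply used.</u> The tickets and rebates of Steps 1 and 3 form a DSIC and IR scheme. By Lemma 4, its net revenue is exactly $D$.

Define $M'$ like $M$, using the fifth highest bid in place of the fourth. Then $M\le M_i\le M'+2$. In Step 3, two agents buy each object and no agent has more than one ticket. So every row and column sum of the scheme is at most $1+O(M'w/n)$.

Fix the bids and list the $n-p-2$ non-reserve agents by their bids for $o$. The fifth member of the random group $G_o$ has expected position $5(n-p-1)/(|G_o|+1)=O(1)$ in this list. Hence $\mathbb E M'=O(1)$, uniformly in the bids.

Averaging over divisions gives a DSIC and IR scheme with revenue $D$, whose row and column sums are bounded by a number $\Gamma=1+O(w/n)$ that does not depend on the bids. By Appendix A.2, the scheme extends to all profiles with these properties.

<u>Step 5: Balancing the budget.</u> Put

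$$\Lambda=\binom{n-1}{p}\Big/\sum_{m\in K}\binom nm.$$

The binomial coefficients of one parity sum to $2^{n-1}$. By Hoeffding's inequality, those with $|m-n/2|>w$ sum to at most $2^{n+1}/n^2$. So $\Lambda=(1+O(n^{-2}))L$.

Add $\Lambda$ times the scheme of Step 4 to the Clarke mechanism. The total revenue is

$$p\sum_{m=p+1}^n\big(1+\Lambda\,\mathbb 1[m\in K]\big)g_m.$$

Pay the rebates (6), with

$$c_m=\binom{n-1}{m}-(-1)^{m-p}\,\Lambda\sum_{l\in K,\ l>m}\binom nl.$$

Here $c_p=c_n=0$. The subtracted term is at most $\binom{n-1}{p}$, and it vanishes for $m>n-1-p$. So all $c_m$ are non-negative. Since $m-p$ is even for $m\in K$,

$$c_{m-1}+c_m=\binom nm\big(1+\Lambda\,\mathbb 1[m\in K]\big).$$

By Lemma 2, the rebates return exactly the revenue.

Finally, divide all allocations and payments by $1+\Lambda\Gamma$. This is TICKET. It can be implemented by choosing an efficient assignment with probability $1/(1+\Lambda\Gamma)$. Otherwise it uses the allocation of Step 4 divided by $\Gamma$, which is a feasible lottery. Its error is therefore at most $\Lambda\Gamma$.

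Combining this construction with Theorems 1 and 2 gives our main result.

**Theorem 4.** *Fix $p\ge2$. For all sufficiently large $n$, TICKET is DSIC, BB and IR, and has error at most $\big(1+O(\sqrt{\ln n/n})\big)L$. Consequently, among DSIC and BB mechanisms that may withhold objects, with or without IR, the infimum of the error is*

$$(1+o(1))\,\frac{\binom{n-1}{p}}{2^{n-1}}=(1+o(1))(1-e^*),$$

*and the infimum of the loss is $\Theta(1-e^*)$.*

## 6 Conclusion

We studied the assignment of heterogeneous objects when no money may leave the group. For a fixed number of objects, the least probability of an inefficient assignment is asymptotically equal to the fraction of the Clarke surplus that the best redistribution mechanism fails to return. For every $n>2p$, the simpler URN mechanism is optimal up to a polynomial factor and never withholds an object.

Three questions remain. We have not determined whether the factor $\sqrt n$ can be removed when $p$ is proportional to $n$. We do not know whether the optimal error can be attained while always assigning all the objects. For the loss, we have found the order for fixed $p$ but not the leading constant.

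## References

1. T. Ezra, D. Schoepflin and A. Shaulker. Multi-parameter mechanisms for consumer surplus maximization. In *STOC*, 2025.
2. B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. In *Agent-Mediated Electronic Commerce*, pages 30–43. Springer, 2005.
3. J. R. Green and J.-J. Laffont. *Incentives in Public Decision Making*. North-Holland, 1979.
4. S. Gujar and Y. Narahari. On optimal linear redistribution of VCG payments in assignment of heterogeneous objects. arXiv:0812.4792, 2008.
5. S. Gujar and Y. Narahari. Redistribution mechanisms for assignment of heterogeneous objects. *Journal of Artificial Intelligence Research*, 41:131–154, 2011.
6. F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87:95–124, 1999.
7. M. Guo. Worst-case optimal redistribution of VCG payments in heterogeneous-item auctions with unit demand. In *AAMAS*, pages 745–752, 2012.
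8. M. Guo and V. Conitzer. Better redistribution with inefficient allocation in multi-unit auctions with unit demand. In *EC*, pages 210–219, 2008.
9. M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior*, 67:69–98, 2009.
10. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.
11. R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 58, 2011.
12. H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91:461–479, 1983.
13. G. Loho and B. Smith. Matching fields and lattice points of simplices. *Advances in Mathematics*, 370, 2020.
14. Y. Long. Optimal budget-balanced ranking mechanisms to assign identical objects. *Economic Theory*, 70, 2020.
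15. Y. Long, D. Mishra and T. Sharma. Balanced ranking mechanisms. *Games and Economic Behavior*, 105:9–39, 2017.
16. D. Mishra and T. Sharma. A simple budget-balanced mechanism. *Social Choice and Welfare*, 50, 2018.
17. H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory*, 144:96–119, 2009.
18. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.
19. S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.
20. A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009.
21. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9:45–48, 1962.
22. M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica*, 48:1521–1540, 1980.

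## A Realized Payments and Ties

### A.1 Budget Balance for Every Outcome

Consider a mechanism that is BB and IR in expectation, and fix the bids. Let $U_i=b_i\cdot x_i-\tau_i\ge0$. By BB, $V=\sum_iU_i$ is the expected welfare. If $V=0$, all expected payments are zero, and we charge nothing.

Otherwise, suppose the lottery selects the assignment $A$. Let $b_i(A)$ be the reported value of $A$ to agent $i$, and let $V(A)=\sum_ib_i(A)$. Charge agent $i$

$$b_i(A)-U_i\,V(A)/V.$$

These charges sum to zero and leave every truthful agent with non-negative utility. Their expectations are the original $\tau_i$, so DSIC is unaffected.

### A.2 Non-generic Profiles

Fix one generic profile $b^0$. For any profile $b$, the profile $b+\eta b^0$ is generic for all sufficiently small $\eta>0$, because each of the finitely many forbidden equations holds for at most one $\eta$.

The scheme of Step 4 in Section 5.2 makes finitely many comparisons between linear functions of the bids, and their outcomes are constant for small $\eta$. Its allocations and payments at $b+\eta b^0$ are therefore bounded rational functions of $\eta$ near zero. Define their values at $b$ to be the limits as $\eta\to0^+$.

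The bounds on row and column sums pass to the limit, and so does IR. The revenue remains $D$, because $D$ is continuous in the bids. For DSIC, compare the reports $b_i+\eta b_i^0$ and $b_i'+\eta b_i^0$ against the common profile $b_{-i}+\eta b_{-i}^0$. Both resulting profiles are generic for small $\eta$, so the incentive inequality between them holds, and it too passes to the limit.
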